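# RANK-CORRECTED ESTIMATION OF FALSE DISCOVERIES FOR HIGH-DIMENSIONAL NONPARANORMAL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xu (2019) proposed to estimate the number of false rejections made by a test on the unobserved Gaussian scale of nonparanormal data. His consistency theorem rests on a boundedness assumption whose probability tends to zero. We determine when such estimation is possible.

We assume a bounded moment of order above two, a latent correlation matrix with a nondegenerate weakly dependent component, and sparse means. We need no eigengap, number of factors, smooth density or upper bound on the dimension. A rank-corrected estimator of the normalized count targeted by principal factor approximation has mean squared error at most $C(\kappa+\epsilon)$. Here $\epsilon$ is a known bound on sparsity and weak dependence, not below a small negative power of the sample size, and $\kappa$ is an explicit index of confounding. As $\epsilon\to0$, the condition $\kappa\to0$ is also necessary for locally uniform consistency at interior points of the model.

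The condition holds for symmetric margins, and for arbitrary margins when the loadings have random signs. For equicorrelated lognormal data, consistent estimation is impossible even when every null hypothesis is true. Sparsity can be replaced by separation of the signals from zero. The false discovery proportion is then estimated consistently if signals form a positive fraction of the hypotheses and the index of the null coordinates tends to zero.

## CHAPTER 1. INTRODUCTION

### 1.1 Motivation

Under strong dependence, the number of false discoveries in one experiment can be far from its expectation. Principal factor approximation (PFA) estimates the realized number for Gaussian data (Fan, Han & Gu 2012; Fan & Han 2017). Xu (2019) carried this program to nonparanormal data, whose coordinates are unknown monotone functions of a Gaussian vector. The test is defined on the Gaussian scale, so its statistics are not observed.

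Theorem 3.3.2 of Xu (2019) states that a kernel-based estimate of the number of false rejections among $p$ tests has error $o_P(p)$. It assumes smooth densities, gaps between leading eigenvalues, and growth conditions on $\log p$ and on the number of factors. It also assumes that the values $F_j(X_{ij})$ of the marginal distribution functions stay in fixed compact subintervals of $(0,1)$.

These values are uniformly distributed, so the last assumption holds with probability tending to zero geometrically in the sample size. It cannot simply be deleted either. Section 4.2 gives distributions that meet the remaining distributional assumptions and for which no estimator is consistent.

The obstacle is that ranks ignore the location and scale of the latent factors. A change of location of order $n^{-1/2}$ moves the Gaussian statistics by a constant amount. With skewed margins, a change of scale can cancel its effect on all the observed means. Under conditions (C1)–(C3) of Section 3.1, we show that this is the only obstacle. Ranks remove all higher-order effects of the transformations, and one index measures the confounding that remains.

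### 1.2 Background

#### 1.2.1 Nonparanormal

We observe
$$X_{ij}=\mu_j+\sigma_jh_j(Y_{ij}),\qquad i\le n,\ j\le p,$$
where the $Y_i$ are independent $N_p(0,\Gamma)$ vectors and $\Gamma$ is a correlation matrix. Each $h_j$ is strictly increasing, with $Eh_j(N)=0$ and $Eh_j(N)^2=1$ for $N\sim N(0,1)$. All parameters are unknown. This is the model of Liu, Lafferty & Wasserman (2009), normalized as in Xu (2019).

Let $\psi_m$ be the orthonormal Hermite polynomials, and put
$$a_{jm}=Eh_j(N)\psi_m(N),\qquad A_m=\operatorname{diag}(a_{1m},\dots,a_{pm}).$$
Then $\sum_{m\ge1}A_m^2=I$. We write $\circ$ for the entrywise product, $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm.

#### 1.2.2 False Discovery Proportion

Put $Z=n^{-1/2}\sum_iY_i$, $\mu_j^*=\sqrt n\mu_j/\sigma_j$ and $z=\Phi^{-1}(1-t/2)$. The test rejects $\mu_j=0$ when $|\mu_j^*+Z_j|>z$. Let $R(t)$ and $V(t)$ count its rejections and false rejections, and let $\mathrm{FDP}(t)=V(t)/R(t)$, with $0/0=0$. Define also
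$$V^\circ(t)=\#\{j\le p:|Z_j|>z\}.$$

If $p_1$ means are nonzero, then $0\le V^\circ-V\le p_1$. The PFA numerator $V_A(t)$, equation (1.4) of Xu (2019), is the conditional expectation of $V^\circ(t)$ given the principal factors. Thus $V^\circ$ is the count that PFA targets.

### 1.3 Structure

Chapter 2 reviews related work. Chapter 3 presents the estimator and the theorems, Chapter 4 gives examples, and Chapter 5 concludes. All proofs are in the Appendix.

## CHAPTER 2. LITERATURE REVIEW

### 2.1 Factor Based Adjustment

Efron (2007), Schwartzman & Lin (2011) and Azriel & Schwartzman (2015) studied how Gaussian correlation changes the empirical null distribution. We use the Hermite expansions familiar from this work. Fan & Han (2017) analyzed PFA with unknown covariance under an eigengap, and Wang & Fan (2017) allowed weaker spikes.

Fan, Ke, Sun & Zhou (2019) allowed heavy tails in a linear factor model with pervasive factors. Fan & Liao (2019) allowed the number of factors to be overestimated. Harada (2026) treats dense, well-separated signals with known loadings and Gaussian errors. Zheng, Li, Jiang & Yu (2026) estimate the empirical null distribution from several statistics per hypothesis.

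These papers concern observed statistics. The closest result for the unobserved Gaussian statistic is that of Xu (2019).

### 2.2 Nonparanormal Distribution

Rank-based inference for Gaussian copulas was developed by Klaassen & Wellner (1997), Hoff, Niu & Wellner (2014) and Segers, van den Akker & Werker (2014). Chen, Fan & Tsyrennikov (2006) showed that a copula model carries information about the margins, and our rank correction exploits this idea. Fan & Joe (2022) estimate individual latent variables in factor copulas. We need the average of the latent variables to accuracy $o(n^{-1/2})$.

Our rank expansion is a quantitative version of the argument of Ruymgaart, Shorack & van Zwet (1972). The index is a modulus of continuity in the sense of Donoho (1994). The lower bounds use standard two-point and local minimax arguments (van der Vaart 1998).

## CHAPTER 3. RANK-CORRECTED PROCEDURE

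### 3.1 Conditions and the Confounding Index

Fix $q\in(2,3]$, $\Lambda<\infty$ and $\delta\in(0,1]$. For $0<\epsilon\le1/e$, put $\ell=\log(1/\epsilon)$. Let $\mathcal P$ be the class of nonparanormal laws satisfying the following conditions.

- **(C1)** $\max_jE|h_j(N)|^q\le\Lambda$.
- **(C2)** There is a matrix $0\preceq\Psi\preceq\Gamma$ with $\min_j\Psi_{jj}\ge\delta$ and $\|\Psi\|\le\epsilon^2p$.
- **(C3)** $p^{-1}\sum_j\min\{\mu_j^{*2},\ell^2\}\le\epsilon$.

Condition (C2) puts no restriction on the rank or spectrum of $\Gamma-\Psi$. It holds whenever $\Gamma\succeq\delta I$ and $p\ge\delta/\epsilon^2$. It also follows from the usual PFA conditions that the residual variances are bounded below and the residual covariance has Frobenius norm $o(p)$.

Condition (C3) holds if $|\mu^*|^2\le\epsilon p$, which is the form of sparsity used in Xu's proof. It also holds if $p_1\le\epsilon p/\ell^2$, whatever the signal sizes.

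For $\lambda>0$, define
$$
\begin{aligned}
K&=A_1\Gamma A_1+A_2\Gamma^{\circ2}A_2, & H_\lambda&=\Gamma A_1(K+\lambda pI)^{-1},\\
\Omega_\lambda&=\Gamma-H_\lambda A_1\Gamma, & \kappa(\lambda)&=\|\Omega_\lambda\|/p .
\end{aligned}\tag{3.1}
$$
We call $\kappa$ the *confounding index*. To interpret it, take independent $Z\sim N(0,\Gamma)$, $\xi\sim N(0,\Gamma^{\circ2})$ and $\nu\sim N(0,\lambda pI)$, and set
$$O=A_1Z+A_2\xi+\nu.\tag{3.2}$$
Then $E(Z\mid O)=H_\lambda O$ and $\operatorname{Cov}(Z\mid O)=\Omega_\lambda$. Put
$$r_\lambda(t)=E\operatorname{Var}\{V^\circ(t)/p\mid O\}.$$
Taking two conditionally independent copies of $Z$ gives the explicit form
$$r_\lambda(t)=p^{-2}\sum_{j,l}\big\{\phi_t(\Gamma_{jl})-\phi_t(\Gamma_{jl}-(\Omega_\lambda)_{jl})\big\}.\tag{3.3}$$
Here $\phi_t(\rho)$ is the probability that two standard normal variables with correlation $\rho$ both exceed $z$ in absolute value.

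### 3.2 Proposed Method

The inputs are $\delta$, $\epsilon$ and $\lambda\in[\epsilon,1]$.

**Step 1.** Let $R_{ij}$ be the rank of $X_{ij}$ in column $j$, and put $\hat Y_{ij}=\Phi^{-1}(R_{ij}/(n+1))$. Let $\hat\Gamma$ be the sample correlation matrix of these scores, and let $\hat\sigma_j^2=n^{-1}\sum_i(X_{ij}-\bar X_j)^2$. With $[x]_b$ denoting truncation to $[-b,b]$, set
$$T_j=\Big[\frac{\sqrt n\bar X_j}{\hat\sigma_j}\Big]_\ell,\qquad
\hat a_{jm}=\Big[\frac1n\sum_i\frac{X_{ij}-\bar X_j}{\hat\sigma_j}\psi_m(\hat Y_{ij})\Big]_1 .$$

**Step 2.** Put $\hat\Pi=\hat\Gamma(\hat\Gamma+\epsilon^2pI)^{-1}$. Let $\hat D$ be diagonal with entries $\min\{(\hat\Pi\hat\Gamma)_{jj},1-\delta/2\}$. For $3\le m\le m_0:=\lceil2\ell/\delta\rceil$, define
$$\hat s_{mj}=\frac1{\sqrt{mn}}\sum_i\psi_{m-1}(\hat Y_{ij})(\hat\Pi\hat Y_i)_j,\qquad
\hat L_m=I-\frac{m-1}m\hat D-\frac1m\hat\Pi\circ\hat\Gamma^{\circ(m-1)}.$$
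Form the corrected statistic
$$\tilde T=T-\sum_{m=3}^{m_0}\hat A_m\hat L_m^{-1}\hat s_m .$$

**Step 3.** Compute $\hat H$ and $\hat\Omega$ from (3.1), using $\hat\Gamma,\hat A_1,\hat A_2$. Put
$$\hat\eta=\hat H\tilde T,\qquad \hat\tau_j^2=\max\{(\hat\Omega+\lambda p\hat H\hat H^T)_{jj},\delta/2\}.$$

**Step 4.** With $\beta(x,\tau)=\Phi((x-z)/\tau)+\Phi((-x-z)/\tau)$, report
$$\hat V_\lambda(t)=\sum_j\beta(\hat\eta_j,\hat\tau_j).$$

Step 2 removes the common part of every Hermite component of order at least three. Steps 3 and 4 then imitate prediction in (3.2).

### 3.3 Theoretical Investigations

#### 3.3.1 Number of False Rejections

**Theorem 3.3.1.** *There are $c_0,C>0$, depending only on $(q,\Lambda,\delta)$, with the following property. If $n^{-c_0}\le\epsilon\le1/e$ and $\epsilon\le\lambda\le1$, then for every $p$, every law in $\mathcal P$ and every $t\in(0,1)$,*
$$\Big\|\frac{\hat V_\lambda(t)-V^\circ(t)}p\Big\|_2\le\sqrt{r_\lambda(t)}+C\sqrt{\frac{\epsilon\,\kappa(\lambda)}\lambda}+C\sqrt\epsilon.\tag{3.4}$$
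*Moreover,*
$$\sup_tE\Big\{\frac{\hat V_\epsilon(t)-V^\circ(t)}p\Big\}^2\le C\{\kappa(\epsilon)+\epsilon\},\qquad
E\sup_t\frac{|\hat V_\epsilon(t)-V^\circ(t)|}p\le C\{\kappa(\epsilon)+\epsilon\}^{1/4}.\tag{3.5}$$

The bounds (3.5) also hold for $V$ when $p_1\le\epsilon p$. If the PFA residual covariance can serve as $\Psi$, inequality (A.1) below gives $\|V_A(t)-V^\circ(t)\|_2\le C\epsilon p$. The first bound in (3.5) then holds for $V_A$ as well.

Compared with Xu's theorem, the bounded sample, density, eigengap, factor-number and dimension conditions are gone, and the conclusion is quantitative and uniform in $t$. We add the moment bound (C1) and, for consistency, the condition $\kappa(\epsilon)\to0$. The next theorem shows that the latter is necessary.

#### 3.3.2 Lower Bounds

Let $\epsilon=\epsilon_n\to0$ with $\epsilon_n\ge n^{-c_0}$. Call a sequence of laws $P_n$ *interior* if both of the following hold:

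- for some $q'>q$, the moments $E|h_j(N)|^{q'}$ are uniformly bounded;
- (C1)–(C3) hold with the right-hand sides $\Lambda,\delta,\epsilon^2p,\epsilon$ replaced by $\Lambda/4,4\delta,\epsilon^2p/4,\epsilon/4$.

Let $\mathcal U_n$ consist of the laws in $\mathcal P$ whose $\Gamma_{jl},a_{j1},a_{j2}$ are all within $n^{-1/3}$ of those of $P_n$. The local minimax risk is
$$\mathrm{MR}_n(t)=\inf_{\tilde V}\sup_{P\in\mathcal U_n}E_P\{(\tilde V-V^\circ(t))/p\}^2.$$

**Theorem 3.3.2.** *Fix $t\in(0,1)$. Let $P_n$ be interior, and compute $\kappa$ and $r_\lambda$ at $P_n$.*

*(a) For some $c_t>0$, $\mathrm{MR}_n(t)\ge c_t\kappa(\epsilon_n)^2-o(1)$. Furthermore,*
$$\mathrm{MR}_n(t)\to0\quad\text{if and only if}\quad\kappa(\epsilon_n)\to0.$$

*(b) If $0<\lambda_n^-=o(\epsilon_n)$, $\epsilon_n=o(\lambda_n^+)$ and $\lambda_n^+\le1$, then*
$$r_{\lambda_n^-}(t)-o(1)\le\mathrm{MR}_n(t)\le\sup_{P\in\mathcal U_n}E_P\Big\{\frac{\hat V_{\lambda_n^+}(t)-V^\circ(t)}p\Big\}^2\le r_{\lambda_n^+}(t)+o(1).$$

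When the two ends of (b) have a common limit, that limit is the exact asymptotic minimax risk. Our estimator attains it, even when it is positive.

#### 3.3.3 False Discovery Proportion with Dense Signals

Let $\hat\omega_j=\mathbf 1\{|\sqrt n\bar X_j/\hat\sigma_j|\le\ell\}$ and $\hat p_1=p-\sum_j\hat\omega_j$. Run the method with $\lambda=\epsilon$, multiplying $T_j$, $\hat a_{jm}$ and the $j$th summand of Step 4 by $\hat\omega_j$. Call the result $\hat V_0$, and put $\widehat{\mathrm{FDP}}=\hat V_0/(\hat V_0+\hat p_1)$.

Define $\kappa_0$ by (3.1) with the matrices restricted to the null coordinates and the number $p$ unchanged.

**Theorem 3.3.3.** *Assume (C1), (C2) and $n^{-c_0}\le\epsilon\le1/e$. In place of (C3), suppose that every nonzero mean has $|\mu_j^*|\ge2\ell$. Then (3.5) holds with $\hat V_0,V,\kappa_0$ in place of $\hat V_\epsilon,V^\circ,\kappa$. If $p_1\ge1$, then*
$$E\sup_{t\ge2\Phi(-\ell)}|\widehat{\mathrm{FDP}}(t)-\mathrm{FDP}(t)|\le C\frac p{p_1}\{\kappa_0(\epsilon)+\epsilon\}^{1/4}.$$

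## CHAPTER 4. EXAMPLES

### 4.1 Models in Which the Count Is Estimable

**Proposition 4.1.1.** *(a) Under (C1), $\kappa(\lambda)\le C(\lambda+\chi)$, where*
$$\chi^2=p^{-2}\sum_{j,l}a_{j1}a_{j2}a_{l1}a_{l2}\Gamma_{jl}^3 .$$

*(b) Let $\Gamma=BB^T+\Psi$, with $\Psi$ as in (C2), and let $b_j^T$ be the rows of $B$. Suppose that for some $\vartheta\in(0,1]$, all vectors $v$ and all symmetric matrices $M$,*
$$\sum_j(a_{j1}b_j^Tv+a_{j2}b_j^TMb_j)^2\ge\vartheta|Bv|^2.$$
*Then $\kappa(\lambda)\le14\lambda/\vartheta$ for $\lambda\ge\epsilon^2$.*

For symmetric margins, $a_{j2}=0$. The mean squared error is then $O(\epsilon)$ for every $\Gamma$ satisfying (C2).

For arbitrary fixed margins, suppose $\Gamma_{jl}=e_je_l\Gamma^0_{jl}$ with independent fair signs $e_j$. Then $E\chi^2\le1/p$ for every $\Gamma^0$. This covers the strict factor design simulated by Xu (2019).

With one factor and a common skewed margin, (b) applies when the vectors $(b_j)$ and $(b_j^2)$ are bounded away from collinearity. Both parts apply to $\kappa_0$ after restriction to the null coordinates.

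### 4.2 A Model in Which It Is Not

**Proposition 4.2.1.** *Fix $\rho,t\in(0,1)$ and any sequence $p=p_n$. There are nonparanormal laws $P_n,P_n'$ with all means zero, identical shifted lognormal margins within each law, and latent equicorrelation tending to $\rho$, such that*
$$\liminf_n\ \inf_{\tilde V}\max_{P\in\{P_n,P_n'\}}E_P\Big\{\frac{\tilde V-V(t)}p\Big\}^2>0.$$

The counts are bounded by $p$, so consistency in probability also fails. For $p=n$ and one factor, these laws meet the density, eigenvalue, residual-variance and sparsity conditions of Xu (2019), and $V_A-V=o_P(p)$.

## CHAPTER 5. CONCLUSION AND FUTURE DIRECTION

### 5.1 Summary and Conclusion

At interior points of the class (C1)–(C3), the count targeted by PFA can be estimated consistently, locally uniformly, exactly when the confounding index tends to zero. Ranks and sample means suffice for this purpose.

### 5.2 Future Work

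The procedure requires $\delta$ and $\epsilon$. The exponent $c_0$ is small, and we do not claim optimal convergence rates or report finite-sample performance.

The general lower bound uses many small nonzero means, as (C3) and Xu's sparsity condition permit. With exact nulls, we prove impossibility only in Proposition 4.2.1.

Like Xu's theorem, our results concern the test on the Gaussian scale. Adaptive tuning and a sharp theory for experiments with very few rejections remain open.

## APPENDIX A. THEORETICAL PROOF

Constants $c,C>0$ depend only on $(q,\Lambda,\delta)$ unless stated otherwise, and we may assume that $n$ is large. Write $G(x)=p^{-1}\#\{j:|x_j|>z\}$ and
$$\xi_{mj}=n^{-1/2}\sum_i\psi_m(Y_{ij}).$$
The vectors $\xi_m$ are uncorrelated, $\operatorname{Cov}\xi_m=\Gamma^{\circ m}$, and $\xi_1=Z$.

We use three standard facts; for the last two, see Janson (1997).

- *Schur's inequality:* $\|B\circ B'\|\le\max_jB_{jj}\|B'\|$ for $B\succeq0$ and symmetric $B'$.
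- *Hypercontractivity:* a polynomial of degree $m$ in Gaussian variables satisfies $\|\cdot\|_r\le(r-1)^{m/2}\|\cdot\|_2$ for $r\ge2$.
- Multiple Wiener integrals of different orders are orthogonal, and $EI_m(f)^2\le m!|f|^2$.

If $N_1,\dots,N_p$ are jointly Gaussian with correlation matrix $\Gamma'$, Hermite expansion and Schur's inequality give
$$\operatorname{Var}\sum_jf_j(N_j)\le\|\Gamma'\|\sum_j\operatorname{Var}f_j(N_j).\tag{A.1}$$
Under (C2), matrix monotonicity of inversion gives
$$x\Gamma(\Gamma+xI)^{-1}\succeq x\Psi(\Psi+xI)^{-1}\succeq\Psi/2\qquad(x\ge\epsilon^2p).\tag{A.2}$$

### The Confounding Index

Let $\gamma_j$ be any vectors with Gram matrix $\Gamma$. On pairs $\theta=(v,M)$, with $M$ symmetric and $|\theta|^2=|v|^2+\|M\|_F^2$, define
$$(\mathcal B\theta)_j=\gamma_j^Tv,\qquad(\mathcal A\theta)_j=a_{j1}\gamma_j^Tv+a_{j2}\gamma_j^TM\gamma_j,\qquad
\mathcal R_\lambda=\Big(I+\frac{\mathcal A^*\mathcal A}{\lambda p}\Big)^{-1}.$$

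**Lemma A.1.** *We have $\Omega_\lambda=\mathcal B\mathcal R_\lambda\mathcal B^*$ and*
$$\kappa(\lambda)=\max\{|\mathcal B\theta|^2/p:\ |\theta|^2+|\mathcal A\theta|^2/(\lambda p)\le1\}.\tag{A.3}$$
*Also $\lambda pH_\lambda H_\lambda^T\preceq\Omega_\lambda\preceq\Gamma$ and $H_\lambda KH_\lambda^T\preceq\Gamma$. Under (C2) and for $\lambda\ge\epsilon^2$, we have $(\Omega_\lambda)_{jj}\ge\delta/2$ and $r_\lambda(t)\le\kappa(\lambda)/(2\delta)$.*

*Proof.* We have $\mathcal A\mathcal A^*=K$, $\mathcal B\mathcal A^*=\Gamma A_1$ and $\mathcal B\mathcal B^*=\Gamma$. Woodbury's identity gives the first claim, and (A.3) follows.

The residual $Z-H_\lambda O$ has covariance $\Omega_\lambda$ and contains $-H_\lambda\nu$ as an independent summand. Also $\operatorname{Cov}(H_\lambda O)=\Gamma-\Omega_\lambda$. These facts give the matrix inequalities.

Since $|a_{j1}|\le1$, the pair $(Z,O)$ can be generated by adding independent noise to $A_1(Z+\nu)$. Hence $\Omega_\lambda\succeq\operatorname{Cov}(Z\mid Z+\nu)\succeq\Psi/2$ by (A.2). The conditional correlation matrix of $Z$ therefore has norm at most $2p\kappa(\lambda)/\delta$. Apply (A.1) conditionally on $O$. ∎

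### Expansion of the Rank Statistics

For $m\ge3$, suppressing $m$ in the notation, put
$$\hat S_{jl}=\frac1{\sqrt{mn}}\sum_i\psi_{m-1}(\hat Y_{ij})\hat Y_{il},\qquad
Q_{jl}=\frac1{\sqrt{mn}}\sum_i\{\psi_{m-1}(Y_{ij})Y_{il}-\Gamma_{jl}\psi_{m-1}'(Y_{ij})\},$$
$$S_{jl}=Q_{jl}-\frac{m-1}m\Gamma_{jl}\xi_{mj}-\frac1m\Gamma_{jl}^{m-1}\xi_{ml}.$$
Each bracket in $Q_{jl}$ equals $I_m(\gamma_j^{\otimes(m-1)}\otimes\gamma_l)/\sqrt{(m-1)!}$. In particular, $Q_{jj}=\xi_{mj}$ and $\|S_{jl}\|_2\le2$.

**Lemma A.2.** *Uniformly over all correlation matrices,*
$$\|\psi_m(\hat Y_{ij})-\psi_m(Y_{ij})\|_2\le C^mn^{-1/3}\quad(m\ge1),\qquad
E|\hat S_{jl}-S_{jl}|\le C^mn^{-1/5}\quad(m\ge3).$$

*Proof.* Set $\alpha=1/50$, $w(u)=u(1-u)$ and $J_m(u)=\psi_m(\Phi^{-1}(u))$. Mehler's formula
$$\sum_mx^m\psi_m(y)^2=(1-x^2)^{-1/2}e^{xy^2/(1+x)},$$
with $x$ small and fixed, gives $|\psi_m(y)|\le C^{m+1}e^{\alpha y^2/4}$. We also have $\psi_m'=\sqrt m\psi_{m-1}$ and $w(\Phi(y))\le\min\{e^{-y^2/2},C\Phi'(y)\}$. It follows that
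$$|J_m^{(d)}(u)|\le C^mw(u)^{-d-\alpha},\qquad d=0,1,2,\quad m\ge1.$$

Write $U_i=\Phi(Y_{ij})$ and $U_i'=\Phi(Y_{il})$, and let $\hat U_i,\hat U_i'$ be their ranks divided by $n+1$. Put $u_0=n^{-3/4}$ and $\mathcal C_i=\{w(U_i)\ge u_0,\ w(U_i')\ge u_0\}$. Then $P(\mathcal C_i^c)\le8u_0$, and for fixed $0<b<1$,
$$E\big[\{w(U_i)^{-b}+w(U_i')^{-b}\}\mathbf 1_{\mathcal C_i^c}\big]\le C_bu_0^{1-b}.\tag{A.4}$$

Given $U_i$, its rank minus one is binomial with parameters $(n-1,U_i)$. By Bernstein's inequality, on $\mathcal C_i$ and outside an event of probability $Ce^{-cn^{2\alpha}}$,
$$|\hat U_i-U_i|\le n^\alpha\sqrt{w(U_i)/n}\le w(U_i)/2,$$
and likewise for $U_i'$. On $\mathcal C_i$ every term below is at most $C^mn^C$, so the exceptional event can be ignored. We always have $|J_m(\hat U_i)|\le C^mn^\alpha$.

The mean value theorem on $\mathcal C_i$, and (A.4) off it, bound the first norm in the lemma by
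$$C^m\big(n^{2\alpha-1/2}\sqrt{\log n}+n^{\alpha-3/8}\big)\le C^mn^{-1/3}.$$

For the second claim, let $f(u,u')=J_{m-1}(u)J_1(u')$, with partial derivatives $f_1,f_2$. Consider $n^{-1/2}\sum_i\{f(\hat U_i,\hat U_i')-f(U_i,U_i')\}$. The indices with $\mathcal C_i^c$ contribute at most $C^mn^{2\alpha-1/4}$ in $L^1$.

On $\mathcal C_i$, the second-order Taylor remainder is at most
$$C^mn^{4\alpha-1}\{w(U_i)^{-1}+w(U_i')^{-1}\}.$$
These remainders contribute at most $C^mn^{4\alpha-1/2}\log n$ in $L^1$.

In the first linear term, substitute
$$(n+1)(\hat U_i-U_i)=\sum_{i'\ne i}(\mathbf 1\{U_{i'}\le U_i\}-U_i)+1-2U_i .$$
The part $1-2U_i$ contributes at most $C^mn^{2\alpha-1/2}\log n$. The rest is a U-statistic with kernel
$$f_1(U_i,U_i')\mathbf 1_{\mathcal C_i}(\mathbf 1\{U_{i'}\le U_i\}-U_i).$$
This kernel has conditional mean zero given observation $i$, and second moment at most $C^mn^{4\alpha}\log n$. The degenerate part of its Hoeffding decomposition therefore contributes at most $C^mn^{2\alpha-1/2}\sqrt{\log n}$ in $L^2$.

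Removing $\mathbf 1_{\mathcal C_i}$ from the projection changes it in $L^2$ by at most
$$E\big[|f_1|w(U_i)^{1/2}\mathbf 1_{\mathcal C_i^c}\big]\le C^mu_0^{1/2-2\alpha},$$
by Minkowski's inequality and (A.4). The factor $(n-1)/(n+1)$ in front of the projection costs $C^m/n$. The second linear term is handled in the same way. All these errors are at most $C^mn^{-1/5}$.

It remains to identify the projections. Put $\rho=\Gamma_{jl}$. As a function of $y=Y_{i'j}$, the first is
$$\int\rho x\psi_{m-1}'(x)\{\mathbf 1(y\le x)-\Phi(x)\}\,dx.$$
It has mean zero and derivative $-\rho y\psi_{m-1}'(y)$. Since $y\psi_{m-1}'=(m-1)\psi_{m-1}+\psi_{m-1}''$ and $m\ge3$, it equals
$$-\rho\{(m-1)\psi_m(y)/\sqrt m+\psi_{m-1}'(y)\}.$$
The second projection has mean zero and derivative $-\rho^{m-1}\psi_{m-1}$, so it equals $-\rho^{m-1}\psi_m/\sqrt m$. Adding these to $f$ and dividing by $\sqrt m$ gives $S_{jl}$. ∎

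### Estimating the Parameters

Put $T_j^0=n^{-1/2}\sum_ih_j(Y_{ij})$, so that $T^0=\sum_mA_m\xi_m$.

**Lemma A.3.** *Under (C1), for $\epsilon\ge n^{-c_0}$ with $c_0$ small,*
$$E(T_j-T_j^0)^2\le C\epsilon+C\min\{\mu_j^{*2},\ell^2\},$$
$$E|\hat a_{jm}-a_{jm}|\le C^mn^{-c},\qquad E|\hat\Gamma_{jl}-\Gamma_{jl}|\le Cn^{-1/3}.$$

*Proof.* The Rosenthal, von Bahr–Esseen and Berry–Esseen inequalities (Petrov 1995) give, respectively,
$$\|T_j^0\|_q\le C,\quad E\Big|\frac1n\sum_ih_j(Y_{ij})^2-1\Big|^{q/2}\le Cn^{1-q/2},\quad
\sup_x|P(T_j^0\le x)-\Phi(x)|\le Cn^{1-q/2}.$$
Consequently,
$$P(|\sigma_j/\hat\sigma_j-1|>n^{-c})\le Cn^{-c},\qquad P(|T_j^0|>x)\le2e^{-x^2/2}+Cn^{-c}.\tag{A.5}$$

Now
$$|T_j-T_j^0|\le4\ell\min\{|\sigma_j/\hat\sigma_j-1|,1\}+2\min\{|\mu_j^*|,\ell\}+|T_j^0|\mathbf 1\{|T_j^0|>\ell\}.$$
By (A.5) and Hölder's inequality, the first and third terms have second moments at most $C(\ell^2n^{-c}+e^{-c\ell^2})\le C\epsilon$.

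By Lemma A.2 and Cauchy–Schwarz, replacing $\hat Y$ by $Y$ in $n^{-1}\sum_ih_j(Y_{ij})\psi_m(\hat Y_{ij})$ costs $C^mn^{-1/3}$ in $L^1$. Hölder's inequality and hypercontractivity give $\|h_j\psi_m\|_2\le C^m$, so the resulting average is within $C^mn^{-1/2}$ of $a_{jm}$ in $L^1$. Centering costs the same amount. Then (A.5) and the truncation prove the second claim.

The same replacement gives $E|n^{-1}\sum_i\hat Y_{ij}\hat Y_{il}-\Gamma_{jl}|\le Cn^{-1/3}$. The scores sum to zero, and the case $j=l$ shows that their deterministic variance is $1+O(n^{-1/3})$. ∎

Call a family of variables *bounded* if they never exceed $C\epsilon^{-C}$ in absolute value. Call it *negligible* if their $L^1$ norms are at most $C\epsilon^{-C}(n^{-c}+e^{-c\ell^2})$. Note that $C^{m_0}$ is bounded. We choose $c_0$ so small that the finitely many negligible bounds used below are at most $C\epsilon$.

Let $\Pi,D,L_m,\tau_j$ be the population versions of the quantities in Section 3.2, and write $H=H_\lambda$. By (A.2) and Lemma A.1, the truncations in $D$ and $\tau_j$ are inactive. Put
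$$s_{mj}=\sum_l\Pi_{jl}S_{jl},\qquad \bar T=T-\sum_{m=3}^{m_0}A_mL_m^{-1}s_m .$$

**Lemma A.4.** *Under (C1) and (C2), $L_m,\hat L_m\succeq(\delta/3)I$. The entries of $\hat\eta-H\bar T$ and the variables $\hat\tau_j-\tau_j$ are negligible.*

*Proof.* Schur's inequality gives $\|\Pi\circ\Gamma^{\circ(m-1)}\|\le1$. Thus $L_m\succeq\frac{m-1}m(I-D)\succeq(\delta/3)I$, and the same holds for $\hat L_m$.

Call $\Delta=\Delta_0+B/p$ *regular* if $\Delta_0$ is diagonal and both $\Delta_0$ and $B$ have bounded entries. Call two regular matrices *close* if their corresponding parts differ by negligible entries. Sums and products preserve both properties, because an entry of $BB'/p$ is an average.

Inversion also preserves them, provided $\|\Delta_0^{-1}\|$ and $\|\Delta^{-1}\|$ are bounded. Indeed,
$$\Delta^{-1}=\Delta_0^{-1}-p^{-1}\Delta_0^{-1}B\Delta_0^{-1}+p^{-2}\Delta_0^{-1}B\Delta^{-1}B\Delta_0^{-1},$$
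and the entries of $B\Delta^{-1}B/p$ are bounded by Cauchy–Schwarz. Closeness follows from $\hat\Delta^{-1}-\Delta^{-1}=\hat\Delta^{-1}(\Delta-\hat\Delta)\Delta^{-1}$.

Apply this, with Lemma A.3, first to $\epsilon^2I+\Gamma/p$, then to $L_m$, and then to $\lambda I+K/p$. The matrices $p\Pi$, $pH$, $\Omega_\lambda$ and their estimates have bounded entries and negligible differences. Also $\hat L_m^{-1}$ is close to $L_m^{-1}$. This proves the claim for $\hat\tau_j$.

By Cauchy–Schwarz, a bounded negligible variable times a variable with $L^2$ norm at most $C\epsilon^{-C}$ is negligible. Hence Lemma A.2 shows that
$$\hat s_{mj}-s_{mj}=p^{-1}\sum_l\{p\hat\Pi_{jl}(\hat S_{jl}-S_{jl})+p(\hat\Pi-\Pi)_{jl}S_{jl}\}$$
is negligible. The same splitting applies to $\hat A_m\hat L_m^{-1}\hat s_m-A_mL_m^{-1}s_m$, and then to $\hat H\tilde T-H\bar T$. ∎

### Proof of Theorem 3.3.1

*Step 1: the corrected statistic.* Let $e_{mj}=\sum_l(I-\Pi)_{jl}Q_{jl}$. Since $Q_{jj}=\xi_{mj}$, we have the exact identity $s_m=L_m\xi_m-e_m$. Therefore
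$$\bar T=A_1Z+A_2\xi_2+(T-T^0)+\zeta,\qquad
\zeta=\sum_{m=3}^{m_0}A_mL_m^{-1}e_m+\sum_{m>m_0}A_m\xi_m .$$

The Wiener integral representation gives
$$\operatorname{Cov}e_m\preceq\Gamma^{\circ(m-1)}\circ\{(I-\Pi)\Gamma(I-\Pi)\}\preceq(\epsilon^2p/4)I.$$
The last step uses Schur's inequality and $x^2y/(x+y)^2\le x/4$.

With $\Gamma_0=\Gamma-\Psi$, we have
$$\Gamma^{\circ m}=\Gamma_0^{\circ m}+\Psi\circ\sum_{i=0}^{m-1}\Gamma_0^{\circ i}\circ\Gamma^{\circ(m-1-i)}.$$
The diagonal of $\Gamma_0$ is at most $1-\delta$. Hence, for $m>m_0$,
$$\|\Gamma^{\circ m}\|\le(1-\delta)^mp+\epsilon^2p/\delta\le C\epsilon^2p .$$
Terms of different orders are uncorrelated and $\sum_mA_m^2\preceq I$. It follows that $\operatorname{Cov}\zeta\preceq C\epsilon^2pI$.

*Step 2: the prediction error.* Lemma A.1 gives $\|H\|^2\le\kappa(\lambda)/\lambda$ and $\|H\|_F^2\le1/\lambda$. By Step 1, Lemma A.3 and (C3),
$$p^{-1}E|H\zeta|^2\le C\epsilon^2/\lambda\le C\epsilon,\qquad
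p^{-1}E|H(T-T^0)|^2\le C\epsilon\kappa(\lambda)/\lambda .$$

Put $\eta=H(A_1Z+A_2\xi_2)$ and $\bar G(\eta)=p^{-1}\sum_j\beta(\eta_j,\tau_j)$. On $\tau^2\ge\delta/2$, the function $\beta$ is Lipschitz in $(x,\tau)$, uniformly in $z$. By Lemma A.4, replacing $(\hat\eta,\hat\tau)$ by $(H\bar T,\tau)$ changes $\hat V_\lambda/p$ by at most $C\epsilon$ in $L^1$. Since $0\le\beta\le1$, the change is at most $C\sqrt\epsilon$ in $L^2$. Thus
$$\|\hat V_\lambda/p-\bar G(\eta)\|_2\le C\sqrt{\epsilon\kappa(\lambda)/\lambda}+C\sqrt\epsilon .$$

*Step 3: the Gaussian risk.* By an orthogonal change of the sample index,
$$\sum_iY_iY_i^T=ZZ^T+\sum_{i<n}Y_i'Y_i'^T,$$
where the $Y_i'$ are independent $N(0,\Gamma)$ vectors, independent of $Z$. Add one more such vector and put $\xi'=n^{-1/2}\sum_{i\le n}\psi_2(Y_i')$, with $\psi_2$ acting coordinatewise.

Each coordinate of $HA_2\psi_2(Y_i')$ has variance at most $(HKH^T)_{jj}\le1$. By hypercontractivity it has a bounded third absolute moment. Replacing $\xi_2$ by $\xi'$ changes each $\eta_j$ by at most $2n^{-1/2}$ in $L^2$.

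The square $\{\bar G(\eta)-G(Z)\}^2$ is an average over pairs $(j,l)$. Given $Z$, each term is a function of two coordinates of $HA_2\xi'$, with third derivatives at most $C$. Lindeberg's replacement therefore substitutes the Gaussian $\xi$ of (3.2) for $\xi'$, changing the expectation by at most $Cn^{-1/2}$.

In (3.2), $\bar G(\eta)$ is the average of $E\{G(Z)\mid O\}$ over $\nu$. By Jensen's inequality, its mean squared error is at most $r_\lambda(t)$. This proves (3.4). Lemma A.1 then gives the first bound in (3.5).

*Step 4: uniformity.* Let $J=\lceil\{\kappa(\epsilon)+\epsilon\}^{-1/4}\rceil$, and use the grid $z=i/J$, $0\le i\le J^2$. The expected maximum error on the grid is at most $CJ\{\kappa(\epsilon)+\epsilon\}^{1/2}$. Both counts are monotone in $z$, and $\hat V_\epsilon/p$ is Lipschitz, so points between grid values add $C/J$. For $z>J$, both counts are at most their values at $J$, where $EV^\circ/p=2\Phi(-J)$. This proves the second bound. ∎

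### Proof of Theorem 3.3.2

*Upper bounds.* The matrix argument of Lemma A.4 applies to deterministic perturbations. For $\lambda\ge\epsilon$, it shows that the entries of $\Omega_\lambda$ vary by $o(1)$ over $\mathcal U_n$, after decreasing $c_0$ if necessary. The same is true of $\kappa(\lambda)$. By (3.3) and uniform continuity of $\phi_t$, it is also true of $r_\lambda(t)$. Theorem 3.3.1 now gives sufficiency in (a) and the upper bound in (b).

*A local family.* Under $P_n$, write $Y_{ij}=\gamma_j^Tg_i$ with $g_i$ standard Gaussian. Put
$$\Xi(g)=\big(g,(gg^T-I)/\sqrt2\big),\qquad\Xi_n=n^{-1/2}\sum_i\Xi(g_i).$$
Then $\Xi$ has identity covariance, and $E[h_j(Y_{ij})\langle\theta,\Xi(g_i)\rangle]=(\mathcal A\theta)_j$.

Define $P_\theta$ by tilting each $g_i$ with a density proportional to $\exp\{\langle\theta,\Xi(g_i)\rangle/\sqrt n\}$. The map from $g_i$ to $X_i$ is left unchanged. Under $P_\theta$,
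$$g_i\sim N(\Sigma_\theta v/\sqrt n,\Sigma_\theta),\qquad\Sigma_\theta=(I-\sqrt{2/n}\,M)^{-1}.$$

The following estimates are uniform over $|\theta|\le b$, for any fixed $b$. The log normalizing constant of one observation is $|\theta|^2/(2n)+O(n^{-3/2})$. Hence the likelihood ratio of $(g_1,\dots,g_n)$ satisfies
$$\mathcal L_\theta=\exp\{\langle\theta,\Xi_n\rangle-|\theta|^2/2+O(n^{-1/2})\},\qquad E\mathcal L_\theta^2\le e^{|\theta|^2+o(1)},\tag{A.6}$$
where the remainder is deterministic. The ratio for one observation is $1+\langle\theta,\Xi\rangle/\sqrt n+O(1/n)$ in every fixed $L^r$.

The law $P_\theta$ is nonparanormal. Its latent statistic is
$$Z_j^\theta=(Z_j-m_j)/\varsigma_j,\qquad m_j=(\mathcal B\theta)_j+O(n^{-1/2}),\qquad\varsigma_j=1+O(n^{-1/2}).$$
Its $\Gamma_{jl}$ differ from the original ones by $O(n^{-1/2})$. By Hölder's inequality, so do its $a_{j1}$ and $a_{j2}$, and its standardized $q$th moments change by $o(1)$. Its standardized means are
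$$\{\mu_j^*+(\mathcal A\theta)_j+O(n^{-1/2})\}\{1+O(n^{-1/2})\}.$$
Since $\Sigma_\theta\succeq(1-o(1))I$, a rescaled $\Psi$ verifies (C2). As $P_n$ is interior, for large $n$ we have $P_\theta\in\mathcal U_n$ throughout
$$\Theta_b=\{\theta:|\theta|\le b,\ |\mathcal A\theta|^2\le\epsilon p/9\}.$$

*Proof of (a).* Let $\theta$ be one third of a maximizer in (A.3) at $\lambda=\epsilon$. Then $\theta\in\Theta_1$, $|\mathcal B\theta|^2=p\kappa(\epsilon)/9$ and $|(\mathcal B\theta)_j|\le1$.

Differentiation gives $\beta(x,1)\ge t+z\Phi'(z)e^{-1/2}x^2$ for $|x|\le1$. So, for some $c_t'>0$,
$$E_\theta G(Z)-E_\theta G(Z^\theta)\ge c_t'\kappa(\epsilon)-o(1).$$
Suppose $\tilde G=\tilde V/p$ has mean squared error at most $\varrho^2$ under both $P_n$ and $P_\theta$. Then the left side is at most
$$E_\theta|\tilde G-G(Z)|+E_\theta|\tilde G-G(Z^\theta)|\le(\|\mathcal L_\theta\|_2+1)\varrho.\tag{A.7}$$
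Together with (A.6), this proves (a).

*Proof of (b).* Put $\lambda=\lambda_n^-$. Fix an integer $d$ and $\alpha\in(0,1)$. Let $\mathcal E$ project onto the first $d$ right singular vectors of $\mathcal B\mathcal R_\lambda^{1/2}$, and define
$$\mathcal R'=(1-\alpha)\mathcal R_\lambda^{1/2}\mathcal E\mathcal R_\lambda^{1/2},\qquad
\Omega'=\mathcal B\mathcal R'\mathcal B^*,\qquad\mathcal Q=\mathcal R'(I-\mathcal R')^{-1}.$$
Since $\operatorname{tr}\Omega_\lambda\le p$,
$$\|\Omega_\lambda-\Omega'\|_F\le p(\alpha+d^{-1/2}).\tag{A.8}$$

Give $\theta$ the prior $\pi=N(0,\mathcal Q)$. As $\mathcal Q\preceq\mathcal R'/\alpha$, we have $E|\theta|^2\le d/\alpha$ and $E|\mathcal A\theta|^2\le d\lambda p/\alpha$. Thus $\pi(\Theta_b^c)\le d/(\alpha b^2)+o(1)$.

Let $y_n$ be the projection of $\Xi_n$ onto the $d$-dimensional range of $\mathcal Q$. Define
$$F(x,y)=\inf_{a\in[0,1]}\int e^{\langle\theta,y\rangle-|\theta|^2/2}\{a-G(x-\mathcal B\theta)\}^2\,d\pi(\theta).$$
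Fix a Lipschitz cutoff $0\le\upsilon\le1$ that equals one on $|y|\le b'$ and zero on $|y|\ge b'+1$. The function $F\upsilon$ is bounded by a constant and is Lipschitz in $y$, both uniformly in $x$ and $n$.

On $\Theta_b$ we have $E_\theta|G(Z^\theta)-G(Z-\mathcal B\theta)|=o(1)$. Average the risk of any $[0,1]$-valued estimator over $\Theta_b$. Using (A.6) and $e^{\langle\theta,y\rangle-|\theta|^2/2}\le e^{|y|^2/2}$, we obtain
$$\mathrm{MR}_n(t)\ge E[F(Z,y_n)\upsilon(y_n)]-e^{(b'+1)^2/2}\pi(\Theta_b^c)-o(1).$$

Apply the orthogonal decomposition of Step 3 above to the $g_i$. Up to an $L^2$ error $O(n^{-1/2})$, the quadratic part of $y_n$ is a normalized sum independent of $\sum_ig_i$. Its summands have bounded third moments, by hypercontractivity. The $d$-dimensional central limit theorem for bounded Lipschitz functions, applied conditionally on $\sum_ig_i$, therefore replaces $\Xi_n$ by a standard Gaussian element at a cost $o(1)$.

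After this replacement, $EF$ is the Bayes risk for predicting $G(\mathcal B(\Xi-\theta))$ from an observation $\Xi\sim N(\theta,I)$. The conditional covariance of $\Xi-\theta$ is $\mathcal Q(I+\mathcal Q)^{-1}=\mathcal R'$. Hence $EF$ equals (3.3) with $\Omega'$ in place of $\Omega_\lambda$. The cutoff removes at most the marginal probability that $|y|>b'$, which is at most $d(1+1/\alpha)/b'^2$.

Let $n\to\infty$, then $b\to\infty$, then $b'\to\infty$. Finally let $d\to\infty$ and $\alpha\to0$, using (A.8) and uniform continuity of $\phi_t$. ∎

### Proof of Theorem 3.3.3

Let $\omega_j=\mathbf 1\{\mu_j=0\}$ and $\omega=\operatorname{diag}(\omega_j)$. We have $\hat\omega_j=\omega_j$ whenever $|T_j^0|\le\ell/2$ and $|\hat\sigma_j/\sigma_j-1|\le1/4$. By (A.5), $\hat\omega_j-\omega_j$ is negligible.

Lemma A.4 therefore applies with population quantities $\omega A_m$ and $\omega T$. Repeat the proof of Theorem 3.3.1 with these quantities, summing only over null coordinates in $G$ and $\bar G$. Three points need checking:

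- Lemma A.3 gives $E|\omega(T-T^0)|^2\le C\epsilon p$ without (C3).
- The null block of the new $\Omega_\epsilon$ has norm $p\kappa_0(\epsilon)$, so $\|\omega H\|^2\le\kappa_0(\epsilon)/\epsilon$.
- By (A.1), the conditional variance of the normalized null count is at most $\kappa_0(\epsilon)/(2\delta)$.

This proves the bounds for $\hat V_0-V$.

When $z\le\ell$, a signal is missed only if $|Z_j|\ge\ell$. Hence
$$E\sup_{z\le\ell}|R-V-p_1|+E|\hat p_1-p_1|\le C\epsilon p .$$
For nonnegative numbers with $a+b>0$,
$$\Big|\frac{a'}{a'+b'}-\frac a{a+b}\Big|\le\frac{|a'-a|+|b'-b|}{a+b}.$$
Apply this with $(a,b)=(V,p_1)$, once for $\widehat{\mathrm{FDP}}$ and once for $\mathrm{FDP}$. ∎

### Proof of Proposition 4.1.1

(a) By monotonicity, $a_{j1}=E|h_j(N)-h_j(0)||N|$. The variable $h_j(N)-h_j(0)$ has second moment at least one. Its $q$th moment is bounded, because the median satisfies $|h_j(0)|\le1$. It therefore exceeds $1/2$ in absolute value with probability at least $c$, and so $a_{j1}\ge c'>0$.

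Write $\mathcal A\theta=\mathcal A_1v+\mathcal A_2M$. The Hilbert–Schmidt norm of $\mathcal A_1^*\mathcal A_2$ is $p\chi$. Thus
$$|\mathcal A\theta|^2\ge c'^2|\mathcal B\theta|^2-p\chi|\theta|^2,$$
and (A.3) gives the claim.

(b) Take $\gamma_j$ to be $b_j$ followed by the $j$th column of $\Psi^{1/2}$. Let $v_1$ and $M_{11}$ be the blocks of $\theta$ corresponding to $B$. The vector $\mathcal A\theta$ differs from $(a_{j1}b_j^Tv_1+a_{j2}b_j^TM_{11}b_j)_j$ by a linear map of $\theta$ whose Gram matrix is
$$A_1\Psi A_1+A_2\{\Psi\circ(\Gamma+BB^T)\}A_2\preceq2\epsilon^2pI .$$
Under the constraint in (A.3), it follows that $\vartheta|Bv_1|^2\le2\lambda p+4\epsilon^2p$. Also $|\mathcal B\theta|^2\le2|Bv_1|^2+2\epsilon^2p$. Combining the two bounds proves (b). ∎

### Proof of Proposition 4.2.1

Let
$$Y_{ij}=\sqrt\rho\,f_i+\sqrt{1-\rho}\,u_{ij},\qquad X_{ij}=e^{Y_{ij}}-e^{1/2},$$
with independent variables $f_i$ and $u_{ij}\sim N(0,1)$. Under $P_n$, take $f_i\sim N(0,1)$. Under $P_n'$, take
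$$f_i\sim N\big(n^{-1/2},\,1-2(\rho n)^{-1/2}\big).$$
In both cases $Ee^{\sqrt\rho f_i}=e^{\rho/2}$, so all means are exactly zero.

The likelihood ratio involves only $f_1,\dots,f_n$. Its second moment is bounded, because their mean and variance change by $O(n^{-1/2})$.

Under $P_n'$, the latent statistic is $Z_j'=(Z_j-\sqrt\rho)/\varsigma$, with $\varsigma\to1$. Therefore
$$E_{P_n'}G(Z)-E_{P_n'}G(Z')\to\beta(\sqrt\rho,1)-t>0.$$
Since $V=V^\circ$ under both laws, inequality (A.7) completes the proof. ∎
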